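# A Necessary and Sufficient Condition for Synthetic Control Inference with a Fixed Number of Control Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lim (2024) shows that a permutation test based on k-fold synthetic control weights has asymptotically exact size under non-stationary factors, provided that the treated unit's loadings can be matched and the block means of the factors have full rank. We replace the rank condition by a weaker one: no linear combination of the factors should resemble the difference of two error processes. One test, with no k to choose, is then asymptotically exact for trends, unit roots, seasonal factors, long memory, weak factors, and some deterministic factors with a flat spectrum. The errors may be correlated across units and with the factors. For factors that are stationary and ergodic before treatment and may shift afterwards, the condition is also necessary. When it fails, there are models in which effects of every size are observationally equivalent to no effect. For Gaussian factors, the condition says exactly that no combination of them has a bounded spectral density.

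**Keywords:** Synthetic Control, Treatment Effect, Linear Factor Model, Strong Mixing

**JEL Classification:** C12, C21, C23

## 1 Introduction

The synthetic control method of Abadie and Gardeazabal (2003) and Abadie, Diamond, and Hainmueller (2010) predicts the untreated outcome of a treated unit by a weighted sum of control units. In a factor model, the prediction is reliable when the weights reproduce the treated unit's loadings. We speak of perfect pre-treatment fit (PPTF) when such weights exist. Ferman and Pinto (2021) showed that least squares generally misses them when the number of controls is fixed, because the controls measure the factors with error. The estimate is then biased if the factors take unusual values at the time of treatment.

Existing remedies use particular features of the model. Diverging factors dominate the errors, which underlies the cointegration approach of Masini and Medeiros (2021). Shi et al. (2021), Fry (2024), and Park and Tchetgen Tchetgen (2025) use proxies or instruments, which require exclusion restrictions. Liu and Xu (2026b) use exchangeability across units. Sun, Ben-Michael, and Feller (2024), Liu and Xu (2026a), and Spruk (2026) give error bounds under temporal aggregation, stochastic trends, and common shocks, respectively.

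The closest work is Lim (2024), who assumes that the errors are stationary and strongly mixing, with no exclusion restriction. He averages the pre-treatment data within $k$ blocks of length $\Delta\to\infty$ and fits weights to the averages. His main result, Corollary 3.4, states that the test of Chernozhukov, Wüthrich, and Zhu (2021) is then asymptotically exact in two cases. Either the factors are stationary, or PPTF holds and the limiting second-moment matrix $\Omega_0$ of their block means is positive definite. Block averaging, however, also erases every seasonal factor and every stationary ergodic one. To our knowledge, no earlier work determines which factors permit inference in this model.

Our first contribution is a test that is asymptotically exact in both of Lim's cases and in the further cases of Table 1 (Theorem 4). It uses weights whose residual looks like an error process. The condition it needs, which we call *separation*, is that no combination of the factors resembles the difference of two error processes.

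Our second contribution is a converse (Theorem 5). For every stationary ergodic pre-treatment factor process with finite variance, our test works whenever any test has both valid size and guaranteed power. This is true when the errors may depend on the factors. It is also true, for the same test, when they are independent of the factors, although the boundary is then different.

Our third contribution is quantitative. The smallest eigenvalue of the block-mean matrix may tend to zero, as long as it dominates $\log^3T_0/\Delta$ for some block length $\Delta$, which need not be known. This threshold is sharp up to the logarithm (Corollary 3.2).

| Factors (PPTF in all rows but the first) | Lim (2024) | This paper |
|---|---|---|
| Stationary before and after treatment | Exact | Exact |
| Block means of full rank | Exact | Exact |
| Weak block means | Not covered | Exact |
| Unit roots or unbounded trends | Not covered | Exact |
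| Seasonal or long memory, shifted after treatment | Not covered | Exact |
| $\sin(2\pi\gamma t^2)$ with $\gamma$ irrational | Not covered | Exact |
| Changing volatility, independent of the errors | Not covered | Exact |
| Stationary ergodic but not separated, shifted after treatment | Not covered | No valid test has guaranteed power |

Table 1: Asymptotic size with a fixed number of control units.

Several ideas are borrowed. Harvey and Thiele (2021) select controls by testing the residual for stationarity. Identification through long memory appears in Robinson (1994), and through changing variance in Rigobon (2003). Khaleghi and Lugosi (2021) estimate mixing coefficients from a growing list of events, as our penalty does. Separating signal from noise by studying their stationary couplings is due to Furstenberg (1967); see also Lev, Peled, and Peres (2015) and McGoff and Nobel (2020).

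**Notations:** We write $n=T_0$. A bar denotes an average over $t\le n$. For $x=(x_1,\dots,x_n)$, let $\|x\|_n^2=n^{-1}\sum_t(x_t-\bar x)^2$. The *empirical law* $P[x]$ is obtained by extending $(x_t-\bar x)$ periodically to $\mathbb Z$ and applying a uniform random shift. It is stationary with mean zero, and is defined in the same way for vector sequences. We identify a process with its law when convenient.

**Structure of Paper:** Section 2 describes the model and the test. Section 3 states the results, which are proved in the Appendix.

## 2 Model and Test Statistics

### 2.1 Model and Motivation

Units $j=0,\dots,J+1$ are observed at times $t=1,\dots,T$, where $T=n+T_1$. Unit $0$ is treated after time $n$. As in Lim (2024), we subtract the outcome of unit $J+1$ from the others, which removes any common time effect.

**Assumption 1 (Factor model).** *For $j=0,\dots,J$,*
$$Y_{jt}=C_j+\lambda_t'M_j+u_{jt}+\alpha_{0t}\mathbb 1\{j=0,\ t>n\},\qquad \lambda_t\in\mathbb R^F.$$
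*The numbers $J\ge1$, $F$ and $T_1$, the parameters $(C_j,M_j)$, and the law of $u_t=(u_{0t},\dots,u_{Jt})'$ are fixed as $n\to\infty$. The law of the factors, and their dependence on $u$, may change with $n$.*

We call the model *exogenous* if the factors are independent of $u$. This is assumed only where stated. We test $H_0:\alpha_{0t}=\alpha_t$ for all $t>n$, against fixed alternatives $\alpha_{0,n+i}=\alpha_{n+i}+a_i$ with $a\in\mathbb R^{T_1}$.

Fix $\eta>0$, write $M=(M_1,\dots,M_J)$, and set
$$\mathcal W=\{W\in\mathbb R^J:\|W\|_1\le\eta\},\qquad \Phi=\{W\in\mathcal W:MW=M_0\}.$$
PPTF means $\Phi\neq\emptyset$. The intercepts need not be matched. Let
$$r_t(W)=Y_{0t}-\sum_{j=1}^JW_jY_{jt},\qquad u_t(W)=u_{0t}-\sum_{j=1}^JW_ju_{jt},$$
and let $r(W)=(r_t(W))_{t\le n}$.

For a stationary process $X$, let $\alpha^{\rm mix}_X(\tau)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(X_t:t\le0)$ and $B\in\sigma(X_t:t\ge\tau)$. Call $X$ *admissible* if it is strictly stationary with mean zero and, for some $p>2$,
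$$\alpha^{\rm mix}_X(\tau)=O(\tau^{-p}),\qquad \mathbb E\|X_t\|^{2+p}<\infty .$$
This is the error class of Lim's Assumption 3. One may always take $p\le3$.

**Assumption 2 (Errors).** *The process $u$ is admissible. For each $W\in\mathcal W$, the distribution function $H_W$ of $\sum_{t=1}^{T_1}|u_t(W)|$ is continuous.*

To see the idea, put $v=M_0-MW$. Before treatment and up to a constant, the residual is $v'\lambda_t+u_t(W)$. It is admissible when $W\in\Phi$. If it is admissible for some $W\notin\Phi$, then the nonzero combination $v'\lambda_t$ is a difference of two admissible processes. When that is ruled out, we can find $\Phi$ by searching for an admissible residual.

### 2.2 Test Statistic

We use two measures of how far a residual is from being admissible. The first examines all divisions of the sample into blocks at once:
$$V_n(x)^2=\frac1{n\log^3n}\max_{\mathcal I}\sum_{I\in\mathcal I}\Big(\sum_{t\in I}(x_t-\bar x)\Big)^2 .$$
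Here $\mathcal I$ ranges over the partitions of the cycle $\mathbb Z/n\mathbb Z$ into arcs. Note that $V_n$ is a seminorm.

The second measures dependence at long lags. A *ramp* is a function $z\mapsto(1-j\,\mathrm{dist}_\infty(z,R))_+$ of finitely many coordinates, where $j\in\mathbb N$ and $R$ is a finite union of closed boxes with rational corners. List all triples $(\tau_i,g_i,h_i)$ in which $\tau_i\ge1$, $g_i$ is a ramp in coordinates $t\le0$, and $h_i$ is a ramp in coordinates $t\ge\tau_i$. By repeating entries, arrange that the $i$th triple uses only coordinates $|t|\le i$ and has Lipschitz constants at most $i$. For a scalar stationary law $P$ and $\ell\le\infty$, define
$$G_\ell(P)=\inf_{2<p\le3}\Big\{\frac1{p-2}+\big(\mathbb E_P|X_0|^{2+p}\big)^{1/(2+p)}+\sup_{i\le\ell}\tau_i^{\,p}\,|\mathrm{Cov}_P(g_i,h_i)|\Big\}.$$

**Lemma 2.1.** *A scalar stationary mean-zero law $P$ is admissible if and only if $G_\infty(P)<\infty$. If $u$ is admissible, then $K_u:=\sup_{W\in\mathcal W}G_\infty(u(W))<\infty$.*

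Fix any $\Lambda>0$ and let $L_n=\lceil\log n\rceil$. Our criterion is penalized least squares:
$$Q_n(W)=\|r(W)\|_n^2+\Lambda\big\{V_n(r(W))+G_{L_n}(P[r(W)])\big\}.$$
This continuous function need not be convex, so its minimizers could be unstable. For a lower semicontinuous $Q:\mathcal W\to[0,\infty]$, let
$$\mathrm{co}\,Q(W)=\min\Big\{\sum_{l=0}^J\pi_lQ(W^l):\ \pi_l\ge0,\ \sum_l\pi_l=1,\ W^l\in\mathcal W,\ \sum_l\pi_lW^l=W\Big\},$$
with $0\cdot\infty=0$. This is the greatest convex minorant of $Q$ (Rockafellar, 1970, Corollary 17.1.5). By compactness, the minimum is attained and $\mathrm{co}\,Q$ is lower semicontinuous. Our weights are the unique minimizer
$$\widehat W=\arg\min_{W\in\mathcal W}\big\{\mathrm{co}\,Q_n(W)+\Lambda\|W\|^2\big\}.\tag{2.1}$$

Set $\widehat\alpha_t=r_t(\widehat W)-\bar r(\widehat W)$, and set $\alpha_t=0$ for $t\le n$. With indices taken modulo $T$, the moving-block p-value of Chernozhukov et al. (2021), also used by Lim, is
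$$\widehat p=\frac1T\sum_{m=0}^{T-1}\mathbb 1\{S_m\ge S_n\},\qquad S_m=\sum_{i=1}^{T_1}|\widehat\alpha_{m+i}-\alpha_{m+i}|.$$

## 3 Main Results

We allow the factors to grow with the sample.

**Assumption 3 (Scale).** *There are nonrandom invertible matrices $A_n$, with operator norm at most one, such that $f_t=A_n(\lambda_t-\bar\lambda)$ satisfies*
$$n^{-1}\sum_{t\le n}\|f_t\|^2=O_p(1),\qquad \max_{n<t\le T}\|f_t\|=O_p(1).$$

If the factors have bounded second moments, as in Lim (2024), this holds with $A_n=I$. Nothing else is required of their post-treatment values.

Let $\mathcal U_K$ be the set of stationary mean-zero laws with $G_\infty\le K$. Let $\mathcal D_K$ be the set of laws of
$$X=U'-U,\qquad (U,U')\text{ jointly stationary},\quad U,U'\in\mathcal U_K.$$
Let $\mathcal D_K^\perp\subset\mathcal D_K$ consist of the laws for which $U$ can be taken independent of $X$. Write $\mathcal D=\bigcup_K\mathcal D_K$ and $\mathcal D^\perp=\bigcup_K\mathcal D_K^\perp$. The distance $\rho$ between two scalar stationary laws is their Prokhorov distance, for the product topology on $\mathbb R^{\mathbb Z}$, plus the absolute difference of their variances.

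**Definition 3.1.** *Let*
$$d_n(K)=\inf\big\{\rho(P[v'f],\mathcal D_K):\ \|v\|=1,\ V_n(v'f)\le K\big\},$$
*with $\inf\emptyset=\infty$. The factors are* separated *if $1/d_n(K)=O_p(1)$ for every $K\in\mathbb N$. In an exogenous model, $\mathcal D_K$ is replaced by $\mathcal D_K^\perp$, which weakens the requirement.*

This condition involves only the pre-treatment factors.

### 3.1 Perfect Pre-Treatment Fit

We first give explicit conditions for separation. For any sequence $k=k_n\le n$, let $B_1,\dots,B_k$ be the first $k$ consecutive blocks of length $\Delta=\lfloor n/k\rfloor$. Let $\bar f^s$ be the mean of $f_t$ over $B_s$, and let $\omega_n$ be the smallest eigenvalue of $k^{-1}\sum_s\bar f^s(\bar f^s)'$.

**Theorem 1 (Conditions for separation).** *Under Assumption 3, each of the following implies that the factors are separated.*

*(a) For some choice of $k$, $\Delta\to\infty$ and $1/\omega_n=O_p(1)$.*

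*(b) For some choice of $k$, $\Delta\omega_n/\log^3n\xrightarrow{p}\infty$.*

*(c) The circular autocovariances $\widehat\Gamma_n(h)=n^{-1}\sum_{t\le n}f_{t+h}f_t'$, with indices modulo $n$, converge jointly in distribution to $\int e^{ih\xi}\mu(d\xi)$. Here $\mu$ is a possibly random matrix measure, and almost surely no $v\neq0$ makes $v'\mu v$ a measure with a bounded density. In an exogenous model, "bounded" may be replaced by "continuous".*

*(d) There is a nonrandom sequence $z_t$ in a finite subset of $\mathbb R^F$, containing $e^{o(m)}$ distinct strings of length $m$, such that the smallest singular value $s_n$ of $n^{-1}\sum_{t\le n}f_tz_t'$ satisfies $1/s_n=O_p(1)$.*

*(e) The model is exogenous and, for some choice of $k$, $\Delta\to\infty$ and $1/\chi_n=O_p(1)$, where*
$$\chi_n=\inf_{\|v\|=1}\frac1k\sum_{s=1}^k\Big|\frac1\Delta\sum_{t\in B_s}(v'f_t)^2-\|v'f\|_n^2\Big|.$$

The estimator does not use $A_n$, $k$, $\mu$ or $z$, or any knowledge of which case holds.

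**Example 1.** Case (c) covers a periodic factor whose covariance matrix over one period is nonsingular, since $\mu$ is then purely atomic. The period-nine factor in Lim's Example 1 is of this kind, although it has $\Omega_0=0$ once $\Delta\to\infty$. Case (c) also covers a linear trend ($A_n=n^{-1}$) and a random walk with i.i.d. finite-variance steps ($A_n=n^{-1/2}$), for which $\mu$ is an atom at zero. It covers stationary ergodic long-memory factors, whose spectral density is unbounded. Factors of these types can be stacked if their sample cross-covariances vanish.

**Example 2.** Let $\lambda_t=\sin(2\pi\gamma t^2)$ with $\gamma$ irrational. By Weyl's equidistribution theorem, its limiting autocovariances are those of white noise. Case (d) nevertheless applies with $z_t=\mathrm{sign}(\lambda_t)$, for which $s_n\to2/\pi$. The string $(z_{t+1},\dots,z_{t+m})$ is determined by the position of $(\gamma t^2,2\gamma t)\bmod1$ relative to $O(m^2)$ lines in the unit square, so there are $O(m^4)$ strings.

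We now turn to the weights. Define the normalized mismatch $b_n(W)=(A_n')^{-1}(M_0-MW)$. Then $\|M_0-MW\|\le\|b_n(W)\|$, and
$$r_t(W)-\bar r(W)=b_n(W)'f_t+u_t(W)-\bar u(W)+\alpha_{0t}\mathbb 1\{t>n\}.\tag{3.1}$$

**Theorem 2 (Recovery of the loadings).** *Suppose Assumptions 1–3 and PPTF hold and the factors are separated. There is a nonrandom $\overline W\in\Phi$ such that $\widehat W\xrightarrow{p}\overline W$ and $b_n(\widehat W)\xrightarrow{p}0$. Hence $\widehat\alpha_t=\alpha_{0t}+u_t(\overline W)+o_p(1)$ for $t>n$. Moreover,*
$$\mathrm{Var}\,u_t(\overline W)\le\min_{W\in\Phi}\mathrm{Var}\,u_t(W)+\Lambda(K_u+\eta^2),\tag{3.2}$$
*and for every choice of $k$,*
$$\Delta\omega_n\|b_n(\widehat W)\|^2=O_p(\log^3n).\tag{3.3}$$

For example, if $\Omega_0$ is positive definite for a fixed $k$, the loadings are matched at rate $n^{-1/2}\log^{3/2}n$.

### 3.2 Imperfect Pre-Treatment Fit

Centered factors that are admissible jointly with the errors can be included in $u$, because the errors may be correlated across units. Their loadings need not be matched. Theorem 2 therefore requires PPTF and separation only for the remaining factors, and the analyst need not know which these are. By (3.2), the variance is within $O(\Lambda)$ of the smallest possible among weights that cancel those remaining factors.

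We also treat the case in which the whole panel is stationary, with neither fit nor mixing.

**Assumption 4 (Stationary panel).** *The untreated outcomes form a strictly stationary ergodic process with finite variance, whose law does not depend on $n$. With $u_t$ denoting their deviation from their mean, each $H_W$ is continuous.*

Here we do not claim that the weights converge. As in the stability argument of Chernozhukov et al. (2021), it suffices that they are insensitive to a few observations.

**Theorem 3 (Stability).** *Under Assumption 4, let $\widehat W^{(j)}$ be computed from the untreated outcomes at times $j+1,\dots,j+n$. Then $\widehat W^{(j)}-\widehat W\xrightarrow{p}0$ for each fixed $j$.*

### 3.3 Inference for Treatment Effect

The following is our main result. Let $\kappa=T_1(1+\eta)\,\mathbb E\|u_t\|_\infty$.

**Theorem 4.** *Suppose that either*

1. *Assumption 4 holds, or*
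2. *Assumptions 1–3 and PPTF hold, and the factors are separated.*

*Then, for every $\theta\in(0,1)$,*
$$\lim_{n\to\infty}\mathbb P(\widehat p\le\theta)=\theta\quad\text{under }H_0,\tag{3.4}$$
$$\liminf_{n\to\infty}\mathbb P(\widehat p\le\theta)\ge1-\frac{2\kappa}{\theta\|a\|_1}\quad\text{under the alternative }a\neq0.\tag{3.5}$$
*In case 2, $\widehat p$ converges in distribution to $1-H_{\overline W}\big(\sum_{i=1}^{T_1}|u_i(\overline W)+a_i|\big)$. This is the p-value of an oracle who knows $\overline W$, the intercepts and the error law.*

Lim's proof invokes Theorem 1 of Chernozhukov et al. (2021), which needs stationary, weakly dependent residuals and a continuously distributed score. We therefore read his hypotheses as including continuity of each $H_W$ and, in his stationary case, joint stationarity and ergodicity of the factors and errors.

**Corollary 3.1.** *Conclusions (3.4) and (3.5) hold in both cases of Corollary 3.4 of Lim (2024), whatever the sequence $k$ for which its hypotheses are satisfied.*

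### 3.4 Necessity of the Condition

Let $\lambda^\circ$ be a stationary ergodic process with mean zero and finite variance. Let $\mathfrak M$ be the class of models that satisfy Assumptions 1–2 and PPTF, in which the pre-treatment factors are distributed as $\lambda^\circ$ and the post-treatment factors have bounded second moments. This class describes a treatment whose timing may be confounded with the factors.

**Theorem 5.** *Fix $\theta\in(0,1)$. The following are equivalent.*

*(i) There is no $v\neq0$ with $v'\lambda^\circ\in\mathcal D$.*

*(ii) Our test satisfies (3.4) and (3.5) in every model of $\mathfrak M$.*

*(iii) Some test has asymptotic size at most $\theta$ in every model of $\mathfrak M$ and has the following minimal power. For each choice of loadings and error law, there is an alternative $a$ at which the limit superior of its rejection probability exceeds $\theta$ in every model of $\mathfrak M$ with those loadings and that error law.*

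*If (i) fails, there are two fixed choices of loadings and error law with the following property. For every $a$, and suitable post-treatment factors, the data have the same law under $H_0$ in the first as under the alternative $a$ in the second, for all $n$.*

*All of this remains true if $\mathfrak M$ is restricted to exogenous models and $\mathcal D$ is replaced by $\mathcal D^\perp$.*

**Corollary 3.2.** *Consider the model without exogeneity.*

*(a) If $\lambda^\circ$ is Gaussian, then (i) holds if and only if no $v'\lambda^\circ$ with $v\neq0$ has a bounded spectral density.*

*(b) For every sequence $2\le k\le n$, there is a scalar Gaussian factor with $1/(\Delta\omega_n)=O_p(1)$ for which the observational equivalence of Theorem 5 holds. Thus Theorem 1(b) is sharp up to the factor $\log^3n$.*

*In both parts, the equivalent models can be given Gaussian errors that are i.i.d. over time.*

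The two boundaries in Theorem 5 differ. A Gaussian factor whose spectral density is bounded but has a jump belongs to $\mathcal D$ and not to $\mathcal D^\perp$.

**Remark 1.** The results are asymptotic, and we give no rate for the size error and no simulations. The penalty $G_{L_n}$ is designed to reach the boundary in Theorem 5, and may need very long samples to detect a given factor. Necessity is proved for stationary ergodic pre-treatment factors. We do not claim it for every triangular array.

## A Proof of Lemmas

We use the following standard facts.

- If $\xi$ and $\zeta$ are measurable for two $\sigma$-fields with mixing coefficient $\alpha$, then $|\mathrm{Cov}(\xi,\zeta)|\le8\alpha^{1-2/q}\|\xi\|_q\|\zeta\|_q$ for $q>2$ (Hall and Heyde, 1980, Corollary A.2).
- The mixing coefficients of a vector of independent processes are at most the sums of their coefficients (Bradley, 2005, Theorem 5.1).
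- Admissible processes are ergodic.
- Convergence in $\rho$ makes $X_0^2$ uniformly integrable, so all autocovariances converge.

### A.1 Auxiliary Lemmas

The first lemma lets us argue with deterministic sequences.

**Lemma A.1.** *Let $E_n$ be events with $\limsup\mathbb P(E_n)>0$. For each $j\in\mathbb N$, let $\xi_n^j=O_p(1)$ and $\zeta_n^j=o_p(1)$. Along some subsequence one can choose outcomes in $E_n$ at which $\limsup_n|\xi_n^j|<\infty$ and $\zeta_n^j\to0$ for every $j$.*

*Proof.* Suppose $\mathbb P(E_n)>\epsilon$ infinitely often. Choose $c_j$ with $\limsup_n\mathbb P(|\xi_n^j|>c_j)<\epsilon2^{-j-1}$. For each $l$ there are arbitrarily large $n$ for which
$$E_n\cap\{|\xi_n^j|\le c_j,\ |\zeta_n^j|\le1/l\ \text{ for all }j\le l\}$$
has positive probability. Choose such $n_1<n_2<\cdots$, and an outcome in each event. ∎

**Lemma A.2.** *Let $P_n$ be stationary mean-zero laws, and let $\ell_n\to\infty$, with $\ell_n=\infty$ allowed. If $\limsup G_{\ell_n}(P_n)\le K<\infty$, then a subsequence converges in $\rho$ to a law in $\mathcal U_K$. The sets $\mathcal D_K$ and $\mathcal D_K^\perp$ are compact.*

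*Proof.* Choose $p_n$ attaining the infimum within $1/n$. Eventually $p_n\ge2+1/(K+1)$, and the fourth moments are bounded. Along a subsequence, therefore, $p_n\to p\in(2,3]$ and $P_n$ converges in $\rho$ to a stationary mean-zero law $P$. The moment term is lower semicontinuous by Fatou's lemma, and each covariance of ramps converges. Hence $G_\infty(P)\le K$.

For compactness, apply this to both marginals of a sequence of pairs $(U,U')$, and take a weak limit of the joint laws. Stationarity and independence pass to the limit, and the fourth moments of $U'-U$ stay bounded. ∎

**Lemma A.3.**

*(i) An admissible process has absolutely summable autocovariances. Every $X\in\mathcal D$ has a bounded spectral density, and every $X\in\mathcal D^\perp$ has a continuous one.*

*(ii) Let $X\in\mathcal D$ be jointly stationary with a finite-valued process $Z$ whose Shannon entropy satisfies $\mathsf H(Z_1,\dots,Z_m)=o(m)$. Then $\mathbb EX_0Z_0=0$.*

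*(iii) If $X\in\mathcal D^\perp$, then $m^{-1}\sum_{t=1}^mX_t^2\to\mathbb EX_0^2$ in $L^1$.*

*Proof.* (i) The covariance inequality gives $\gamma_U(h)=O(|h|^{-p^2/(p+2)})$, and $p^2/(p+2)>1$. So $\mathrm{Var}(\sum c_tU_t)\le C\sum c_t^2$, and $X=U'-U$ obeys the same bound with a larger $C$. The sequence $C\mathbb 1\{h=0\}-\gamma_X(h)$ is thus positive semidefinite. By Herglotz's theorem, $X$ has a spectral density bounded by $C/2\pi$. If $X$ is independent of $U$, then $\gamma_X=\gamma_{U'}-\gamma_U$ is summable.

(ii) This is the classical disjointness of zero-entropy processes from processes with a trivial tail. We include the short argument. Couple $(U,U')$ and $Z$ conditionally independently given $X$, which preserves joint stationarity. Fix $y$ and let $\xi_t=\mathbb 1\{U_t\le y\}$. By the chain rule,
$$m\,\mathsf H(\xi_0\mid U_t,\,t\le-\tau)\le\mathsf H(\xi_\tau,\xi_{2\tau},\dots,\xi_{m\tau})\le\mathsf H(Z_1,\dots,Z_{m\tau})+m\,\mathsf H(\xi_0\mid Z_0).$$
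Divide by $m$, let $m\to\infty$, and then let $\tau\to\infty$. Since
$$\mathbb E\big|\mathbb E(\xi_0\mid U_t,\,t\le-\tau)-\mathbb E\xi_0\big|\le2\alpha_U^{\rm mix}(\tau)\to0,$$
we obtain $\mathsf H(\xi_0)\le\mathsf H(\xi_0\mid Z_0)$. As $y$ is arbitrary, $U_0$ is independent of $Z_0$. So is $U_0'$, and the claim follows.

(iii) Write $X_t^2=(U_t')^2-U_t^2-2X_tU_t$. The ergodic theorem applies to the first two terms. The process $X_tU_t$ has mean zero and autocovariances $\gamma_X(h)\gamma_U(h)\to0$, so its averages tend to zero in $L^2$. ∎

**Lemma A.4.** *For a sample of length $n$ from a scalar admissible process $U$, we have $V_n(U)\xrightarrow{p}0$ and $G_{L_n}(P[U])\le G_\infty(U)+o_p(1)$.*

*Proof.* The first claim uses the Rademacher–Menshov argument in its square-variation form; see Lewko and Lewko (2012). Let $D=\lfloor\log_2n\rfloor+1$. Every arc is a disjoint union of at most $4D$ dyadic subintervals of $\{1,\dots,n\}$, and disjoint arcs use distinct ones. By Cauchy–Schwarz,
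$$n\log^3n\;V_n(U)^2\le4D\sum_{I\text{ dyadic}}\Big(\sum_{t\in I}(U_t-\bar U)\Big)^2.$$
By Lemma A.3(i), each summand has expectation at most $C|I|$. Thus $\mathbb EV_n(U)^2=O(1/\log n)$.

For the second claim, let $\phi$ be one of $g_i$, $h_i$ and $g_ih_i$. Its mean under $P[U]$ differs by at most $2i|\bar U|+2i/n$ from its average along $n$ shifts of $U$ itself. That average has variance $O(i/n)$, because the mixing coefficients are summable. Since $\tau_i\le i$,
$$\mathbb E\max_{i\le L_n}\tau_i^3\big|\mathrm{Cov}_{P[U]}(g_i,h_i)-\mathrm{Cov}_U(g_i,h_i)\big|=O(L_n^5/\sqrt n)\to0.$$
Now fix a $p$ that nearly attains $G_\infty(U)$, and apply the ergodic theorem to the moment term. ∎

### A.2 Proof of Lemma 2.1

For $[0,1]$-valued functions, integration over level sets gives $|\mathrm{Cov}_P(g_i,h_i)|\le\alpha_P^{\rm mix}(\tau_i)$. Conversely, every past or future event can be approximated in probability by a finite union of closed rational boxes in finitely many coordinates. The indicator of such a union is a pointwise limit of ramps. Hence
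$$\sup_i\tau_i^p|\mathrm{Cov}_P(g_i,h_i)|=\sup_\tau\tau^p\alpha_P^{\rm mix}(\tau),$$
which proves the first claim. The second follows from $\alpha^{\rm mix}_{u(W)}\le\alpha_u^{\rm mix}$ and $|u_t(W)|\le(1+\eta)\|u_t\|_\infty$. ∎

## B Proof of Theorems

### B.1 Proof of Theorem 1

We have $k\Delta\ge n/2$. Using the blocks $B_s$ and the remainder as a partition gives
$$V_n(v'f)^2\ge\frac{\Delta\omega_n\|v\|^2}{2\log^3n}\qquad\text{for all }v.\tag{B.1}$$
Under (b), therefore, $d_n(K)=\infty$ with probability tending to one.

In the other cases, suppose separation fails. Then there are $K$ and $\epsilon_n\to0$ such that $E_n=\{d_n(K)<\epsilon_n\}$ has $\limsup\mathbb P(E_n)>0$. Apply Lemma A.1 with $n^{-1}\sum_{t\le n}\|f_t\|^2$ and the $O_p(1)$ statistic of the case at hand, which for (c) is given below.

By Lemma A.2, we obtain deterministic paths and unit vectors $v_n\to v$ such that $x=v_n'f$ satisfies $\rho(P[x],X)\to0$ for some $X\in\mathcal D_K$. In an exogenous model, $X\in\mathcal D_K^\perp$. Extend $x$ periodically, and write $(\mathsf A_mx)_t=m^{-1}\sum_{j=1}^mx_{t+j}$.

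**Case (a).** Define a seminorm by $N(x)^2=(n\Delta)^{-1}\sum_s(\sum_{t\in B_s}x_t)^2$. On centered sequences $N\le\|\cdot\|_n$, and $\omega_n\le2N(x)^2$.

A shift by $j\le m\le\Delta$ changes a block sum only through the first $j$ entries of the block and the $j$ entries following it. Cauchy–Schwarz then gives $N(x-\mathsf A_mx)\le2\sqrt{m/\Delta}\,\|x\|_n$. For each fixed $m$, Lemma A.3(i) yields
$$\limsup_n\omega_n\le2\lim_n\|\mathsf A_mx\|_n^2=2\,\mathrm{Var}\Big(\frac1m\sum_{t=1}^mX_t\Big)\le\frac Cm.$$
For large $m$, this contradicts the boundedness of $1/\omega_n$.

**Case (c).** Let $\mathcal C$ be the set of matrix sequences $\Gamma$ such that, for some unit $v$, $v'\Gamma v$ is the autocovariance function of a law in $\mathcal D_K$. In an exogenous model, use $\mathcal D_K^\perp$ instead. By Lemma A.2, $\mathcal C$ is closed in the product topology. By Lemma A.3(i), the limit of $\widehat\Gamma_n$ lies outside $\mathcal C$ almost surely.

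Thus $1/\mathrm{dist}(\widehat\Gamma_n,\mathcal C)=O_p(1)$, and this is the statistic used in Lemma A.1. Along the selected paths, $\widehat\Gamma_n$ has a pointwise convergent subsequence. Its limit $\Gamma$ satisfies $v'\Gamma v=\gamma_X$, so $\Gamma\in\mathcal C$, a contradiction.

**Case (d).** Take a weak limit $(X,Z)$ of the joint laws of the cyclic shifts of $(x,z)$, without centering $z$. Strings that wrap around have vanishing frequency, so $(Z_1,\dots,Z_m)$ takes $e^{o(m)}$ values. By uniform integrability and Lemma A.3(ii),
$$s_n\le\Big\|n^{-1}\sum_{t\le n}x_tz_t\Big\|\to\|\mathbb EX_0Z_0\|=0,$$
a contradiction.

**Case (e).** Let $y_t=x_t^2-\|x\|_n^2$. Comparing block sums as in (a) gives
$$\chi_n\le\frac2n\sum_{t\le n}|(\mathsf A_my)_t|+\frac4n\sum_{t\in E}|y_t|,$$
where $E$ is a set of at most $2km=o(n)$ indices. The last term vanishes by uniform integrability. So $\limsup\chi_n\le2\,\mathbb E|m^{-1}\sum_{t=1}^mX_t^2-\mathbb EX_0^2|$. Letting $m\to\infty$ and using Lemma A.3(iii) gives a contradiction. ∎

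### B.2 Proof of Theorem 2

Define $Q(W)=\mathrm{Var}\,u_t(W)+\Lambda G_\infty(u(W))$ on $\Phi$, and $Q=\infty$ elsewhere. This function is lower semicontinuous by Lemma A.2, and bounded on $\Phi$ by Lemma 2.1. Let $\overline W$ be the unique minimizer of $\mathrm{co}\,Q(W)+\Lambda\|W\|^2$. Since $\Phi$ is convex, $\overline W\in\Phi$. Convexity of the variance gives, for any $W\in\Phi$,
$$\mathrm{Var}\,u_t(\overline W)\le\mathrm{co}\,Q(\overline W)\le Q(W)+\Lambda\|W\|^2,$$
which proves (3.2).

**Step 1: An upper bound.** Choose a combination $\sum_l\pi_lW^l=\overline W$ attaining $\mathrm{co}\,Q(\overline W)$, with all $W^l\in\Phi$. At these finitely many points, $r(W^l)$ equals $u(W^l)$ plus a constant. Lemma A.4 and the ergodic theorem give $Q_n(W^l)\le Q(W^l)+o_p(1)$. Therefore
$$\mathrm{co}\,Q_n(\widehat W)+\Lambda\|\widehat W\|^2\le\mathrm{co}\,Q(\overline W)+\Lambda\|\overline W\|^2+o_p(1).\tag{B.2}$$

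**Step 2: Reduction to deterministic paths.** Suppose that, for some $\epsilon_0>0$, the events
$$E_n=\{\|\widehat W-\overline W\|+\|b_n(\widehat W)\|>\epsilon_0\}$$
have $\limsup\mathbb P(E_n)>0$. By Lemmas A.1 and A.4 and the ergodic theorem, we can choose outcomes in $E_n$ along a subsequence such that:

- $n^{-1}\sum_{t\le n}\|f_t\|^2$ and $n^{-1}\sum_{t\le n}\|u_t-\bar u\|^4$ are bounded;
- $\liminf d_n(K)>0$ for every $K$;
- $P[u]$ converges weakly to the law of $u$, and $\sup_{W\in\mathcal W}V_n(u(W))\to0$;
- (B.2) holds with $o(1)$ in place of $o_p(1)$.

In an exogenous model we also require that, under $P[(f,u)]$, the covariance of every ramp in $f$ with every ramp in $u$ tends to zero. These countably many covariances are $o_p(1)$. Indeed, as in Lemma A.4, each equals
$$n^{-1}\sum_{t\le n}c_t(h_t-\mathbb Eh_t)+O_p(n^{-1/2}),$$
where $h_t$ is a ramp evaluated at the $t$th shift of $u$, and $|c_t|\le1$ depends only on the factors. Given the factors, the first term has mean zero and variance $O(1/n)$. Along the selected outcomes, $f$ and $u$ are thus independent under every weak limit of $P[(f,u)]$.

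**Step 3: Mismatched weights are penalized.** We claim that, for each $\epsilon>0$,
$$\inf\big\{Q_n(W)/\|b_n(W)\|:\ W\in\mathcal W,\ \|b_n(W)\|\ge\epsilon\big\}\to\infty.\tag{B.3}$$
Otherwise, along a further subsequence, there are $W_n\to W$ with
$$\beta_n:=\|b_n(W_n)\|\to\beta\in[\epsilon,\infty],\qquad Q_n(W_n)\le C\beta_n.$$
Put $v_n=b_n(W_n)/\beta_n$, and assume $v_n\to v$. By (3.1), for $t\le n$,
$$v_n'f_t=\frac{r_t(W_n)-\bar r(W_n)}{\beta_n}-\frac{u_t(W_n)-\bar u(W_n)}{\beta_n}.\tag{B.4}$$
In particular, $V_n(v_n'f)\le C/\Lambda+o(1)$.

If $\beta=\infty$, then $\|r(W_n)\|_n^2\le C\beta_n$ gives $\|v_n'f\|_n\to0$. So $P[v_n'f]$ converges in $\rho$ to the zero process, which lies in $\mathcal D_1^\perp$.

If $\beta<\infty$, then $G_{L_n}(P[r(W_n)])$ is bounded. The laws $P[(f,u,r(W_n))]$ are tight. Take a stationary weak limit $(f^*,u^*,R)$. The process $R$ is admissible by Lemmas A.2 and 2.1, and $u^*$ has the law of $u$. By (B.4),
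$$v'f^*=R/\beta-u^*(W)/\beta\in\mathcal D.$$
In an exogenous model $f^*$ is independent of $u^*$, so $v'f^*\in\mathcal D^\perp$. Both terms on the right of (B.4) have bounded empirical fourth moments. Hence $P[v_n'f]$ converges to $v'f^*$ in $\rho$.

In either case, $d_n(K)\to0$ along the subsequence for some large $K$. This contradicts Step 2 and proves (B.3).

**Step 4: A lower bound.** We claim that, along any further subsequence,
$$W_n\to W\quad\Longrightarrow\quad\liminf Q_n(W_n)\ge Q(W).\tag{B.5}$$
We may assume that $Q_n(W_n)$ converges to a finite limit. Then (B.3) gives $b_n(W_n)\to0$, so $W\in\Phi$ and $\|b_n(W_n)'f\|_n\to0$. Consequently $P[r(W_n)]$ converges in $\rho$ to $u(W)$. Lemma A.2 gives $\liminf G_{L_n}(P[r(W_n)])\ge G_\infty(u(W))$, and (B.5) follows.

**Step 5: Conclusion.** Let $\widehat W=\sum_l\pi_{ln}W_n^l$ attain $\mathrm{co}\,Q_n(\widehat W)$. Pass to a subsequence on which all $\pi_{ln}$ and $W_n^l$ converge, and let $W^*$ be the limit of $\widehat W$. Apply (B.5) to the terms with positive limiting weight, and $Q_n\ge0$ to the others. With (B.2), this gives
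$$\mathrm{co}\,Q(W^*)+\Lambda\|W^*\|^2\le\mathrm{co}\,Q(\overline W)+\Lambda\|\overline W\|^2.$$
Hence $W^*=\overline W$.

By (B.3), $\|b_n(W)\|\le\epsilon+o(1)\,Q_n(W)$ uniformly in $W$. Since $b_n$ is affine,
$$\|b_n(\widehat W)\|\le\epsilon+o(1)\,\mathrm{co}\,Q_n(\widehat W)=\epsilon+o(1).$$
As $\epsilon$ is arbitrary, this contradicts the choice of outcomes in $E_n$. Both convergence claims follow, and (3.1) gives the expansion of $\widehat\alpha_t$.

Finally, $W\mapsto\Lambda V_n(r(W))$ is a convex minorant of $Q_n$. So (B.2) gives $V_n(r(\widehat W))=O_p(1)$. Lemma A.4 then gives $V_n(b_n(\widehat W)'f)=O_p(1)$, and (B.1) yields (3.3). ∎

### B.3 Proof of Theorem 3

By stationarity and the triangle inequality, it suffices to take $j=1$. The criterion is invariant under cyclic shifts of the residual. Moving the sample forward by one period therefore amounts to adding $d=r_{n+1}(W)-r_1(W)$ to the first residual, where untreated outcomes are used. Both $|d|$ and $\|r(W)\|_n$ are $O_p(1)$, uniformly in $W$.

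By the triangle inequality, this changes $\|\cdot\|_n$ and $V_n$ by at most $2|d|n^{-1/2}$. It changes each centered $L^{2+p}$ norm by at most $2|d|n^{-1/5}$. The functions $g_i$, $h_i$ and $g_ih_i$ change by at most $2i|d|/n$ at all but $2i+1$ shifts, so the last term of $G_{L_n}$ changes by $O(L_n^4(1+|d|)/n)$.

Thus the shifted criterion satisfies $\sup_W|Q_n^{(1)}-Q_n|=o_p(1)$, and the convex minorants differ by no more. Adding the two strong convexity inequalities for (2.1) gives
$$\Lambda\|\widehat W^{(1)}-\widehat W\|^2\le\sup_W|Q_n^{(1)}(W)-Q_n(W)|=o_p(1).\qquad∎$$

### B.4 Proof of Theorem 4

**Step 1: A representation of the p-value.** In both cases,
$$\widehat\alpha_t-\alpha_t=u_t(\widehat W)+a_{t-n}\mathbb 1\{t>n\}+e_t,\qquad \frac1n\sum_{t\le n}|e_t|+\max_{t>n}|e_t|=o_p(1).$$
In case 1, $e_t=-\bar u(\widehat W)$. In case 2, use (3.1), Assumption 3 and Theorem 2.

Let $S_m(W)=\sum_{i=1}^{T_1}|u_{m+i}(W)|$. By Pólya's theorem, $W\mapsto H_W$ is continuous in the supremum norm. Since $\mathcal W$ is compact, the family $\{H_W\}$ is uniformly equicontinuous.

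Take a finite $\epsilon^2$-net of $\mathcal W$, and let $W^\circ$ be its point nearest to $\widehat W$. The average of $|S_m-S_m(W^\circ)|$ over $0\le m\le n-T_1$ is at most $C\epsilon^2+o_p(1)$. So this difference exceeds $\epsilon$ for at most a fraction $C\epsilon+o_p(1)$ of all windows. Apply the Glivenko–Cantelli theorem for ergodic sequences at the net points, and let $\epsilon\downarrow0$. We obtain
$$\sup_s\Big|\frac1T\sum_m\mathbb 1\{S_m<s\}-H_{\widehat W}(s)\Big|=o_p(1).$$
Therefore
$$\widehat p=1-H_{\widehat W}\Big(\sum_{i=1}^{T_1}|u_{n+i}(\widehat W)+a_i|\Big)+o_p(1).\tag{B.6}$$

**Step 2: Size.** In case 2, Theorem 2 lets us replace $\widehat W$ by $\overline W$ in (B.6). This gives the stated limit, which is uniform when $a=0$.

In case 1, take a continuous function $\psi$ on $[0,1]$, and put $\Psi_m(W)=\psi(1-H_W(S_m(W)))$. This is a bounded stationary ergodic sequence of continuous functions on $\mathcal W$, with mean $\int_0^1\psi$ at every $W$. For fixed $j$, stationarity and Theorem 3 give
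$$\mathbb E\Psi_n(\widehat W)=\mathbb E\Psi_{n+j}(\widehat W^{(j)})=\mathbb E\Psi_{n+j}(\widehat W)+o(1).$$
Averaging over $j=1,\dots,m$,
$$\limsup_n\Big|\mathbb E\Psi_n(\widehat W)-\int_0^1\psi\Big|\le\mathbb E\sup_W\Big|\frac1m\sum_{j=1}^m\Psi_j(W)-\int_0^1\psi\Big|.$$
The right side tends to zero as $m\to\infty$, by the ergodic theorem in the separable Banach space $C(\mathcal W)$. With (B.6), this shows that $\widehat p$ is asymptotically uniform.

**Step 3: Power.** Let $S^*=(1+\eta)\sum_{i=1}^{T_1}\|u_{n+i}\|_\infty$, which has mean $\kappa$. Markov's inequality gives $1-H_W(s)\le\kappa/s$ for all $W$. We may assume $\|a\|_1>2\kappa/\theta$, since otherwise (3.5) is trivial. On the event $S^*\le\|a\|_1/2$, (B.6) gives $\widehat p\le2\kappa/\|a\|_1+o_p(1)$, and $2\kappa/\|a\|_1<\theta$. This event has probability at least $1-2\kappa/\|a\|_1$, which implies (3.5). ∎

### B.5 Proof of Theorem 5

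**(i) implies (ii).** Assumption 3 holds with $A_n=I$. Separation depends only on the law of the pre-treatment factors, so we may compute $d_n(K)$ from $\lambda^\circ$. By the ergodic theorem, $P[\lambda^\circ]$ converges almost surely to the law of $\lambda^\circ$, together with its second moments. At such an outcome, $\liminf d_n(K)=0$ would give a unit vector $v$ with $v'\lambda^\circ\in\mathcal D_K$, by compactness. So the factors are separated, and Theorem 4 applies. The same argument works with $\mathcal D_K^\perp$.

**(ii) implies (iii).** The constant $\kappa$ in (3.5) does not depend on the factors. Take $\|a\|_1$ large.

**(iii) implies (i).** Suppose $v'\lambda^\circ=U'-U$ with $U$ and $U'$ admissible. By rescaling, take $\|v\|=1$. Construct $\lambda^\circ$, $U$ and $U'$ on one probability space. Let $e_{jt}$ be i.i.d. standard normal and independent of them. Given $a$, define
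$$\lambda_t=\lambda_t^\circ+\frac{a_{t-n}}\eta\,v\,\mathbb 1\{t>n\}.$$
We build two models, A and B. In both, unit $J+1$ has outcome zero, all $C_j=0$, and $M_1=v$. For $j\ge2$, set $M_j=0$ and $u_{jt}=e_{jt}$. The remaining choices are:

| Model | $M_0$ | $u_{0t}$ | $u_{1t}$ | Effect |
|---|---|---|---|---|
| A | $\eta v$ | $\eta U_t+e_{0t}$ | $e_{1t}$ | $\alpha$ |
| B | $0$ | $\eta U_t'+e_{0t}$ | $e_{1t}$ | $\alpha+a$ |

PPTF holds with $W=(\eta,0,\dots,0)'$ in A and $W=0$ in B. Each error vector is a linear function of independent admissible processes, so it is admissible. The term $e_{0t}$ makes each $H_W$ continuous. Both models therefore belong to $\mathfrak M$.

The control outcomes coincide, and in both models
$$Y_{0t}=\eta U_t'+e_{0t}+(\alpha_t+a_{t-n})\mathbb 1\{t>n\}.\tag{B.7}$$
A test of asymptotic size at most $\theta$ in A thus has limiting power at most $\theta$ in B. The loadings and error law of B do not depend on $a$, so (iii) fails.

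In the exogenous case, take $U$ independent of $\lambda^\circ$, with $U'=v'\lambda^\circ+U$ admissible. Let $(\widetilde\lambda,\widetilde U,\widetilde U')$ be a copy of $(\lambda,U,U')$, independent of it and of $e$. Modify the table as follows:

- Model A uses the factor $\lambda$ and the error $u_{1t}=U_t+\widetilde U_t'+e_{1t}$.
- Model B uses the factor $\widetilde\lambda$ and the error $u_{1t}=U_t'+\widetilde U_t+e_{1t}$.

In each model, the errors are admissible and independent of the factor. Equation (B.7) still holds, and in both models
$$Y_{1t}=U_t'+\widetilde U_t'+e_{1t}+(a_{t-n}/\eta)\mathbb 1\{t>n\}.$$
The data again coincide, so (iii) fails. ∎

## C Proof of Corollaries

### C.1 Proof of Corollary 3.1

Lim's stationary case gives Assumption 4. In his non-stationary case, his Assumption 3 makes $u$ admissible and gives our Assumption 3 with $A_n=I$. It also gives $\Delta\to\infty$ and $\bar\lambda\xrightarrow{p}0$, so $k^{-1}\sum_s\bar f^s(\bar f^s)'\xrightarrow{p}\Omega_0$. Since $\Omega_0$ is positive definite, Theorem 1(a) gives separation. His definition of PPTF implies ours, and Theorem 4 applies. ∎

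### C.2 Proof of Corollary 3.2

We use a familiar Gaussian coupling. Let $X$ be a centered Gaussian sequence whose covariance operator satisfies $\Sigma\preceq cI$ for some $c>0$. Let $Z$ be an independent centered Gaussian sequence with covariance $cI-\Sigma$. Then each of
$$U'=(Z+X)/2,\qquad U=(Z-X)/2$$
is i.i.d. $\mathcal N(0,c/4)$, and $X=U'-U$. The pair is jointly stationary if $X$ is stationary.

(a) The coupling shows that a Gaussian process with bounded spectral density belongs to $\mathcal D$. Lemma A.3(i) gives the converse.

(b) Let $\lambda_t^\circ=\xi_s/\sqrt\Delta$ on $B_s$, and zero outside the blocks, where the $\xi_s$ are i.i.d. standard normal. With $A_n=1$,
$$\Delta\omega_n\ge\min_y\frac1k\sum_{s=1}^k(\xi_s-y)^2.$$
The right side is a chi-squared variable with $k-1$ degrees of freedom divided by $k$, so $1/(\Delta\omega_n)=O_p(1)$. The covariance of $\lambda^\circ$ is an orthogonal projection, so the coupling applies with $c=1$. The laws of $U$ and $U'$ do not depend on $n$, and the first construction in Section B.5 applies unchanged. ∎
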